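\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\operatorname{\mathbf{P}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Hbl}{\mathcal{H}^{\mathrm{bl}}}
\newcommand{\Gh}{\widehat{\Gamma}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
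\newtheorem{assumption}{Assumption}

\title{The price of an unknown manifold in bandlimited\\ and heat kernel regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandlimited function on a known $m$-dimensional manifold can be learned from $n$ noisy values with squared error $\sigma^2p/n$, where $p$ is an effective dimension. McRae, Romberg and Davenport asked whether this remains possible when the manifold is unknown. We answer the question for manifolds with positive reach and $k\ge2$ bounded derivatives, sampled from an unknown Lipschitz density. Given $N$ points, of which $n$ are labeled, the minimax squared error at bandlimit $\Omega$ is of order $\sigma^2p/n+\Omega^2N^{-2(k+1)/m}$ when $m\ge5$ and $n\gtrsim p\log p$. No logarithm is lost, and the constants do not depend on the ambient dimension. Without unlabeled data, the parametric rate is attainable if and only if $m\le2k+2$. We also show that for $m\ge 5$ the heat kernel can be estimated from unlabeled points at the $L_2$ rate $N^{-(k+1)/m}$, and no faster. This is a full order faster than the manifold itself can be located. The upper bounds recover the metric from unusually close pairs of points. The lower bounds use exact isometric bendings of a torus.
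\end{abstract}

\section{Introduction}

Many learning methods rest on the premise that high-dimensional data lie on a manifold of small dimension $m$, and that the functions of interest vary slowly along it. McRae, Romberg and Davenport \cite{MRD} showed how much this premise can deliver. The functions built from Laplace--Beltrami modes of frequency at most $\Omega$ form a space of dimension $p\asymp\Omega^m$. Kernel regression learns them from $n\gtrsim p\log p$ samples with squared error $\sigma^2p/n$, and a similar bound holds for the heat kernel space. Their estimators use kernels computed from the true manifold, which a learner rarely has. They left open whether a manifold-agnostic method can do as well.

A closed curve shows what is at stake. Its bandlimited functions are trigonometric polynomials in arc length, so the learner must recover arc length from the samples. Suppose the curve has $k$ bounded derivatives and the samples are about $\eps$ apart. A bump of height $\eps^k$ can hide between two samples, and on a curved arc it changes the length by about $\eps^{k+1}$. If the bumps in all the gaps point the same way, the total change is $\eps^k$. There are thus two candidates for the cost of not knowing the geometry: the accumulated error $\eps^k$ and the local error $\eps^{k+1}$. With $N$ points in dimension $m$, the spacing is $\eps=N^{-1/m}$.

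Our first contribution is to show that the accumulated error can be removed. For $m\ge5$, Theorem~\ref{thm:reg} gives a manifold-agnostic estimator that learns any $\Omega$-bandlimited $f^*$ with error
\[
\norm{\hat f-f^*}_{L_2}^2\lesssim\frac pn\,\sigma^2+N^{-2(k+1)/m}\norm{\nabla f^*}_{L_2}^2 .
\]
For a general $f^*$ one adds its squared distance from the bandlimited space. The same method estimates the heat kernel, and every other smooth spectral kernel, with squared error $N^{-2(k+1)/m}$ (Theorem~\ref{thm:ker}).

Our second contribution is to show that the local error cannot be removed (Theorem~\ref{thm:low}). This holds even if every point carries a noiseless label, and even if the learner is told both the abstract Riemannian manifold and the function on it. The remaining uncertainty is in how the manifold sits in space.

Together these results settle the question of \cite{MRD} in the minimax sense. At fixed bandlimit and noise level, in any dimension, the rate $1/n$ is attainable exactly when
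\[
N\gtrsim n^{m/(2k+2)}.
\]
For the usual class of manifolds with reach bounded below ($k=2$), the labeled sample alone suffices up to dimension six. From dimension seven on, polynomially more unlabeled points are necessary and sufficient.

Section~\ref{sec:frame} sets up the model and Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:main} states the results and describes the estimators. All proofs are in the appendices. The main technical steps are Lemma~\ref{lem:key}, which estimates the metric in a weak norm, and Lemma~\ref{lem:bend}, which constructs the bendings.

\section{Framework and notation}
\label{sec:frame}

\subsection{Manifolds and samples}

Fix integers $m\ge1$, $k\ge2$ and a number $L\ge1$. The reach of a set in $\R^D$ is the largest distance within which every point has a unique nearest point in the set. We choose the unit of length so that the reach is at least $1$.

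\begin{assumption}\label{as:M}
$M$ belongs to the class $\mathfrak M$ of smooth, compact, connected $m$-dimensional submanifolds of $\R^D$ without boundary that have reach at least $1$, volume at most $L$, and the following property. For each $x\in M$,
\[
M\cap B(x,1/8)\subset\{x+v+\psi_x(v):v\in T_xM,\ \abs v<1/8\}\subset M,
\]
where $\psi_x$ is a smooth map into $(T_xM)^\perp$ with $\psi_x(0)=0$, $D\psi_x(0)=0$, and $\norm{D^j\psi_x}\le L$ in operator norm for $2\le j\le k$.
\end{assumption}

Derivatives of order above $k$ are not controlled. For $k=2$ and large $L$, the last property follows from the bound on the reach.

\begin{assumption}\label{as:X}
The points $X_1,\dots,X_N$ are i.i.d.\ with a density $\rho$ on $M$ that is $L$-Lipschitz and satisfies $1/L\le\rho\le L$. For $i\le n$, where $n\le N$, we observe $Y_i=f^*(X_i)+\xi_i$. The $\xi_i$ are i.i.d., independent of the points, with mean zero and variance $\sigma^2\ge0$.
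\end{assumption}

The sampling model of \cite{MRD} is the case of constant $\rho$ and $N=n$. An estimator returns a function on $\R^D$. It may use $m,k,L$, but not $M$ or $\rho$. The constants $c,C$ and those hidden in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on $m,k,L$ unless we say otherwise. They never depend on $D$.

\subsection{Spectral function spaces and kernels}

Let $(\lambda_\ell,u_\ell)_{\ell\ge0}$ be the eigenvalues, in increasing order, and the orthonormal eigenfunctions of $\Delta_M=-\operatorname{div}\nabla$ on $L_2(M)$ with the volume measure. The bandlimited space is $\Hbl_\Omega(M)=\operatorname{span}\{u_\ell:\lambda_\ell\le\Omega^2\}$, and $\cP^M_\Omega$ is the orthogonal projection onto it. For $\Omega\ge1$ its dimension is at most a constant times
\[
p=p(\Omega)\coloneqq\Omega^m .
\]
For $f=\sum_\ell a_\ell u_\ell$, the squared norm of the heat kernel space is $\sum_\ell e^{\lambda_\ell t/2}a_\ell^2$. That of the Sobolev space of order $\beta$ is $\sum_\ell(1+\lambda_\ell)^\beta a_\ell^2$.

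A real Schwartz function $F$ defines the spectral kernel
\[
K_F(x,y)=\sum_\ell F(\lambda_\ell)u_\ell(x)u_\ell(y).
\]
Taking $F(\lambda)=e^{-\lambda t/2}$ for $\lambda\ge0$ gives the heat kernel $K^{\mathrm h}_t$.

\section{Related work}
\label{sec:rel}

\subsection{Regression with intrinsic kernels}

The bounds of \cite{MRD} were followed by an analysis of general spectral algorithms with a known heat kernel \cite{XS}. The closest earlier attack on the agnostic problem is by Xia, Jiang and Shi \cite{XJS}, who replace the heat kernel with a graph approximation. Their error bound, at the sample points, contains $(\log N/N)^{1/(2m+8)}$ multiplied by a positive power of $n$. It therefore requires $N$ to be a high power of $n$ in every dimension. Sanz-Alonso and Yang \cite{SY} also use abundant unlabeled data to transfer known-manifold guarantees to graph-based methods.

We use a pointwise Weyl bound of the kind emphasized in \cite{MRD}, but derive it separately in Lemma~\ref{lem:weyl}. The version stated there assumes only an upper curvature bound and needs a non-collapsing hypothesis as well, since a small flat torus has $K_t^{\mathrm h}(x,x)\ge1/\vol(M)$. Here the reach supplies that hypothesis.

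\subsection{Manifold-agnostic and semi-supervised regression}

Many methods attain the rate $n^{-2\beta/(2\beta+m)}$ for $\beta$-smooth functions without knowing the manifold, sometimes up to logarithms or for a limited range of $\beta$ \cite{BL,GBT,RR,TWCD}; see \cite{LSY} for recent approximation theory. For large $\beta$, these results use correspondingly many derivatives of the embedding. They do not give the rate $p/n$, nor say how much regularity it requires.

Lafferty and Wasserman \cite{LW} argued that manifold structure alone does not make unlabeled data improve rates. Niyogi \cite{Niy} showed that such data do help over classes containing arbitrarily convoluted curves. Our results give a polynomial separation, with its exact exponent, within one fixed class of bounded geometry.

\subsection{Estimation of manifolds and their spectra}

A $C^k$ manifold can be located to within $N^{-k/m}$, up to logarithms, and no better \cite{AL}. For graph Laplacians, the best eigenpair rate we know of is $N^{-2/(m+4)}$ \cite{GLV,Div}, and the heat semigroup has been approximated uniformly at the rate $N^{-2/(m+6)}$ up to logarithms \cite{CW}. The lower bounds of \cite{GLV,CD} concern Laplacians weighted by the sampling density, and arise from uncertainty about that density. Our operator is unweighted, so the obstruction is geometric.

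Several of our tools are borrowed. That normal projection between nearby surfaces distorts the metric by no more than their distance and squared angle is familiar from surface finite elements \cite{Dem}. Correcting a pilot estimate by a U-statistic is standard in functional estimation \cite{BR}, and Chaubet and Divol \cite{CD} apply such corrections to spectra. Multiscale weak norms are used for graph Laplacians in \cite{GLV,Div}. Nearest-neighbor volumes are a classical estimate of inverse density \cite{LQ}, and our least squares step follows \cite{CDL}. The lower bound combines Nash's algebraic solution of the linearized embedding equation \cite{Nash} with a classical observation: adding and subtracting an infinitesimal bending gives two isometric embeddings \cite[Chapter 12]{Spi}.

\section{Main theoretical results}
\label{sec:main}

\subsection{Regression and kernel estimation on an unknown manifold}

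The geometric term in our bounds is
\[
\Lambda_N=\begin{cases}
N^{-2(k+1)/m},&m\ge5,\\
N^{-2(k+1)/m}\log N,&m=4,\\
N^{-2k/m-4/(m+4)},&m\le3 .
\end{cases}
\]
For $m\le4$ it is $o(1/N)$.

\begin{theorem}\label{thm:reg}
Suppose Assumptions~\ref{as:M} and~\ref{as:X} hold. Let $\Omega\ge1$, $\delta\in(0,1)$ and $n\ge Cp\log(2p/\delta)$. There is an event $\cE$ of probability at least $1-\delta-Ce^{-N^c}$ such that the estimator $\hat f$ of Section~\ref{sec:est} satisfies, for every $f^*\in L_2(M)$,
\[
\E\Big[\one_\cE\norm{\hat f-f^*}^2_{L_2(M)}\Big]\lesssim\norm{f^*-\cP^M_\Omega f^*}_{L_2(M)}^2+\frac pn\sigma^2+\Lambda_N\norm{\nabla\cP^M_\Omega f^*}^2_{L_2(M)} .
\]
\end{theorem}

The sample size condition and the first two terms are those of least squares on a known manifold. The whole cost of not knowing $M$ is the third term, which involves neither $n$ nor $\sigma$.

The kernels themselves can be learned to the same accuracy, without labels.

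\begin{theorem}\label{thm:ker}
Suppose Assumptions~\ref{as:M} and~\ref{as:X} hold, and let $F$ be a real Schwartz function. There is an event $\cE_0$ of probability at least $1-Ce^{-N^c}$ such that the estimator $\widehat K_F$ of Section~\ref{sec:est} satisfies
\[
\E\Big[\one_{\cE_0}\norm{\widehat K_F-K_F}^2_{L_2(M\times M)}\Big]\le C_F\Lambda_N ,
\]
where $C_F$ depends only on $m,k,L$ and $F$.
\end{theorem}

For the heat kernel, no eigenvalue gap is needed. If the endpoints of a given bounded interval stay a fixed distance from the spectrum, then the kernel of the spectral projection onto that interval is also of the form $K_F$. So the theorem covers the bandlimited kernel when $\Omega^2$ lies in a gap. It also covers isolated simple eigenfunctions, up to sign.

\subsection{Lower bounds and the critical dimension}

In this subsection $D\ge4m-2$, and $L$ exceeds a constant depending on $m$ and $k$.

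\begin{theorem}\label{thm:low}
Let $N\ge C$, and let the sampling be uniform.
\begin{enumerate}
\item Let $1\le\Omega\le N^{1/m}$ and $n\le N$, and fix any noise distribution, possibly zero. For every estimator $\hat f$ there are $M\in\mathfrak M$ and $f^*\in\Hbl_\Omega(M)$ with $\norm{f^*}_{L_2(M)}\le1$ such that, with probability at least $1/3$,
\[
\norm{\hat f-f^*}^2_{L_2(M)}\ge c\,\Omega^2N^{-2(k+1)/m}.
\]
\item Let $t>0$ and $N\ge C_t$. For every estimator $\widehat K$ there is $M\in\mathfrak M$ such that, with probability at least $1/3$,
\[
\norm{\widehat K-K^{\mathrm h}_t}^2_{L_2(M\times M)}\ge c_tN^{-2(k+1)/m}.
\]
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:ker} is optimal for the heat kernel when $m\ge5$. For regression, take the noise to be Gaussian. Define the \emph{minimax error} of a function class as the infimum of those $r$ for which some estimator has $\P(\norm{\hat f-f^*}_{L_2(M)}^2>r)\le1/4$ for all admissible $M$, $\rho$ and all $f^*$ in the class.

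\begin{corollary}\label{cor:rates}
If $m\ge5$, $\Omega\ge1$, $n\ge Cp\log(2p)$ and $0\le\sigma^2\le n/p$, then the minimax error of the unit ball of $\Hbl_\Omega$ is of order
\[
\frac pn\sigma^2+\Omega^2N^{-2(k+1)/m}.
\]
Next let $m\ge1$ be arbitrary, fix $\sigma,t>0$ and $\Omega,\beta\ge1$, and allow the constants to depend on them. For $N\ge n\ge C$, the minimax errors of the unit balls have the following orders:
\[
\begin{array}{ll}
\text{bandlimited space:}&n^{-1}+N^{-2(k+1)/m},\\[2pt]
\text{heat kernel space:}&n^{-1}(\log n)^{m/2}+N^{-2(k+1)/m},\\[2pt]
\text{Sobolev space:}&n^{-2\beta/(2\beta+m)}+N^{-2(k+1)/m}.
\end{array}
\]
In particular, when $N=n$, the known-manifold rates for the bandlimited and heat kernel spaces are attainable if and only if $m\le2k+2$.
\end{corollary}

These results concern sample complexity. The first step of our estimators is a search over manifolds, and we make no claim about running time. For $m\le4$ we do not determine the exact order of the geometric term. In those dimensions it affects the regression rates only when the noise level tends to zero.

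\subsection{The estimators}
\label{sec:est}

Split the data into four unlabeled batches $\cX_1,\dots,\cX_4$ of size $\lfloor N/8\rfloor$ and two labeled batches of size $\lfloor n/4\rfloor$. Here and in Appendices~\ref{app:reg}--\ref{app:ker} we rename these sizes $N$ and $n$, which changes only constants. Put $\eps=N^{-1/m}$, and let $V_m$ be the volume of the unit ball of $\R^m$.

\paragraph{A pilot manifold.}
Fix a countable subset of $\mathfrak M$ that is dense for the Hausdorff distance. Let $S$ be its first element that passes within $\eps^k$ of every point of $\cX_1$. Let $\pi$ be a measurable nearest-point map from $\R^D$ to $S$. We regard functions on $S$ as functions on $\R^D$ by composing with $\pi$. Write $d_S$ for the geodesic distance and $(\mu_\ell,\phi_\ell)$ for the eigenpairs of $\Delta_S$.

With high probability $\pi$ identifies $M$ with $S$, and the metric of $M$ becomes $I+G$ for a small symmetric tensor field $G$ on $S$. For a vector field $U$ and functions $\zeta,\varphi$ on $S$, define
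\begin{align*}
B(U,\zeta,\varphi)&=\tfrac12\big(U\otimes\nabla\varphi+\nabla\varphi\otimes U\big)+\tfrac12\big(\zeta\varphi-\ip U{\nabla\varphi}\big)I,\\
\Gamma_\ell(U,\zeta)&=\int_S\ip G{B(U,\zeta,\phi_\ell)} .
\end{align*}
If $\Delta_Mf=\lambda f$, then $(\mu_\ell-\lambda)\ip f{\phi_\ell}=\Gamma_\ell(\nabla f,\lambda f)$ to first order in $G$. So the numbers $\Gamma_\ell$ determine how the modes of $S$ should be corrected.

\paragraph{The metric from close pairs.}
Write $\cX_4=\{X_1,\dots,X_N\}$ and $Z_i=\pi X_i$. For a close pair, let $\theta_{ij}$ be the unit direction at $Z_i$ of the shortest geodesic to $Z_j$. The observable quantity
\[
q_{ij}=\frac{\abs{X_i-X_j}^2-\abs{Z_i-Z_j}^2}{d_S(Z_i,Z_j)^2}
\]
approximates $G(\theta_{ij},\theta_{ij})$. To undo the unknown density, use the weight
\[
w=w_2w_3,\qquad w_a(z)=(N+1)V_m\,d_S(z,\pi\cX_a)^m .
\]
Let $W_\ell$ be the smallest power of two that is at least $1\vee\sqrt{\mu_\ell}$. If $W_\ell>1/\eps$, set $\Gh_\ell=0$. Otherwise set $r_\ell=\eps(\eps W_\ell)^{m/(m+4)}$ and
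\begin{equation}\label{eq:Ghat}
\Gh_\ell(U,\zeta)=\frac1{N(N-1)V_mr_\ell^m}\sum_{i,j:\ 0<d_S(Z_i,Z_j)\le r_\ell}w(Z_i)\,q_{ij}\,\big\langle\Theta(\theta_{ij}),B(U,\zeta,\phi_\ell)(Z_i)\big\rangle,
\end{equation}
where $\Theta(\theta)=\frac m2\big((m+2)\theta\otimes\theta-I\big)$.

The radius depends on the frequency for the following reason. Chords are shorter than arcs, and this bias accumulates in the low modes. Those modes therefore use pairs that are much closer than the typical spacing $\eps$. Such pairs are rare, but a low mode averages over enough of them.

\paragraph{Regression.}
Let $\cV=\Hbl_{4\Omega}(S)$. Define a linear map $\cR$ on $\cV$ by $\cR\phi_i=0$ if $\mu_i>4\Omega^2$, and
\[
\cR\phi_i=\sum_{\mu_\ell>16\Omega^2}\frac{\Gh_\ell(\nabla\phi_i,\mu_i\phi_i)}{\mu_\ell-\mu_i}\,\phi_\ell\qquad\text{if }\mu_i\le4\Omega^2 .
\]
Let $\tilde v\in\cV$ be a least squares fit to the first labeled batch. Let $\hat v\in\cV$ be a least squares fit to the values $Y-(\cR\tilde v)(X)$ on the second. The estimate is $\hat f=\hat v+\cR\tilde v$.

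\paragraph{Kernels.}
Put $F_1(\lambda)=\lambda F(\lambda)$. Write $F[\mu,\mu']=(F(\mu)-F(\mu'))/(\mu-\mu')$, which is $F'(\mu)$ when $\mu=\mu'$. The estimate is $\widehat K_F(x,y)=\sum_{i,\ell}\hat c_{i\ell}\phi_i(x)\phi_\ell(y)$, where for $i\le\ell$
\[
\hat c_{i\ell}=\hat c_{\ell i}=F(\mu_i)\one_{i=\ell}-F[\mu_i,\mu_\ell]\,\Gh_\ell(\nabla\phi_i,0)-F_1[\mu_i,\mu_\ell]\,\Gh_\ell(0,\phi_i).
\]

\section*{Broader Impact}

This work is theoretical. It identifies when collecting unlabeled data can improve a regression method, in a model where the points lie exactly on a manifold and no region is undersampled. Its guarantees should not be assumed for data that violate those conditions.

\appendix

\section{Proof of the regression bound (Theorem \ref{thm:reg})}
\label{app:reg}

We may assume that $N$ is large. We use the following standard facts about any $M\in\mathfrak M$ \cite{Fed,NSW,AB}.
\begin{itemize}
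\item The second fundamental form has norm at most $1$. The nearest-point map is smooth within distance less than $1$ of $M$. For $x,y\in M$,
\begin{equation}\label{eq:fed}
\dist(y-x,T_xM)\le\abs{x-y}^2/2 .
\end{equation}
\item If $\abs{x-y}\le1/2$, then $d_M(x,y)\le2\abs{x-y}$.
\item The sectional curvatures lie in $[-2,1]$, and the injectivity radius is at least $\pi$.
\end{itemize}
Hence the exponential map has Jacobian $1+O(t^2)$ at radius $t\le1$, the diameter is $O(1)$, and balls of any radius $t$ up to the diameter have volume $\asymp t^m$.

The proof uses four lemmas.

\begin{lemma}\label{lem:weyl}
Let $M\in\mathfrak M$ and $W\ge1$. Then, at every point,
\[
\sum_{\lambda_\ell\le W^2}u_\ell^2\lesssim W^m,\qquad\sum_{\lambda_\ell\le W^2}\abs{\nabla u_\ell}^2\lesssim W^{m+2}.
\]
Also, $\norm{\nabla^2y}_{L_2}\lesssim W\norm{\nabla y}_{L_2}$ for $y\in\Hbl_W(M)$.
\end{lemma}

To avoid logarithms we track the local spacing of the first batch. For a large constant $C_*=C_*(m,k)$ and $x\in M$, put
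\[
\tau(x)=\eps\vee\sup_{y\in M}\big(C_*\dist(y,\cX_1)-\abs{x-y}\big),\qquad\kappa=(\tau/\eps)^{k+1}.
\]
Let $\cE_0=\{\sup\kappa\le\eps^{-1/5}\}$ and $\eta=\eps^{k-1/5}$. Since $k\ge2$,
\begin{equation}\label{eq:eta}
\eta\le\eps,\qquad\eta^2\le\eps^{k+8/5}\le\eps^{k+1}\lesssim\Lambda_N^{1/2}.
\end{equation}
We write $\Pi_M$, $\Pi_S$ for the orthogonal projections onto tangent spaces.

\begin{lemma}\label{lem:pilot}
We have $\P(\cE_0^c)\lesssim e^{-N^c}$ and $\sup_{x\in M}\E\kappa(x)^2\lesssim1$. On $\cE_0$, the map $\pi\colon M\to S$ is a diffeomorphism. Denote its inverse by $\Phi$, and use it to identify functions on $M$ and $S$. Then the following hold.
\begin{enumerate}
\item $\abs G\lesssim\eps^k\kappa\le\eta$, and $\kappa(z)\asymp\kappa(z')$ whenever $d_S(z,z')\le\eps$.
\item If $\gamma$ is a unit-speed geodesic of $S$ from $z$ to $z'$ of length $0<t\le\eps$, then
\[
q(z,z')\coloneqq\frac{\abs{\Phi z-\Phi z'}^2-\abs{z-z'}^2}{t^2}=\frac1t\int_0^tG(\gamma',\gamma')+O\Big(\eps^k\kappa(z)\big[(t/\eps)^2+\eps\big]\Big).
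\]
\item For smooth $f$, the vector field $U=\Pi_S\nabla_Mf$ on $S$ satisfies
\[
\abs{U-\nabla_Sf}\lesssim\eta\abs{\nabla_Mf},\qquad\abs{\nabla_SU}\lesssim\abs{\nabla_M^2f}+\abs{\nabla_Mf}.
\]
\end{enumerate}
\end{lemma}

We now work on $\cE_0$. Unmarked norms, inner products and gradients are those of $L_2(S)$. The norms of $L_2(S)$, $L_2(M)$ and $L_2(\rho)$ are equivalent. Define the bilinear forms
\[
a(f,\varphi)=\int_M\ip{\nabla_Mf}{\nabla_M\varphi}-\int_S\ip{\nabla f}{\nabla\varphi},\qquad b(\zeta,\varphi)=\int_M\zeta\varphi-\int_S\zeta\varphi .
\]
Taylor expansion of $\sqrt{\det(I+G)}$ and $(I+G)^{-1}$ gives
\begin{equation}\label{eq:lin}
b(\zeta,\varphi)-a(f,\varphi)=\int_S\ip G{B(\nabla f,\zeta,\varphi)}+O(\norm G_\infty^2)\big(\norm{\nabla f}\norm{\nabla\varphi}+\norm\zeta\norm\varphi\big).
\end{equation}
For $f\in\Hbl_\Omega(M)$, put $f_j=\Delta_M^jf$ and $v_j=\Delta_S^j\cP^S_{2\Omega}f$. Green's formula on $M$ shows that
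\begin{equation}\label{eq:ej}
e_j(\varphi)\coloneqq b(f_{j+1},\varphi)-a(f_j,\varphi)=\ip{f_j}{\Delta_S\varphi}-\ip{f_{j+1}}\varphi .
\end{equation}

\begin{lemma}\label{lem:pert}
Let $S$ be any compact Riemannian $m$-manifold without boundary, and let $M$ be the same manifold with metric $I+G$, where $\norm G_\infty\le1/2$. Let $\Omega>0$ and $f\in\Hbl_\Omega(M)$. Then
\begin{gather}
\ip f{\phi_\ell}=\sum_{j\ge0}\mu_\ell^{-j-1}e_j(\phi_\ell)\qquad\text{if }\mu_\ell>4\Omega^2,\label{eq:series}\\
\norm{\nabla(f_j-v_j)}+\Omega\norm{f_j-v_j}\lesssim\norm G_\infty(2\Omega)^{2j}\norm{\nabla f}\qquad\text{for }j\ge0.\label{eq:close}
\end{gather}
\end{lemma}

Let $\E'$ be the expectation over $\cX_2,\cX_3,\cX_4$ with all other data fixed. For a random sequence $(c_\ell)$, define the weak norm
\[
[c]_\Omega=\Big(\E'\sum_{W_\ell\ge\Omega}W_\ell^{-4}c_\ell^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:key}
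Let $\Omega\ge1$. Let $U,\zeta$ be smooth and not depend on $\cX_2,\cX_3,\cX_4$. Put $H_0=\abs U+\abs\zeta/\Omega$ and $H_1=\abs{\nabla U}+\abs{\nabla\zeta}/\Omega$. On $\cE_0$,
\begin{align}
[\Gh(U,\zeta)]_\Omega+[\Gamma(U,\zeta)]_\Omega&\lesssim\eta\,\Omega^{-1}\norm{H_0},\label{eq:crude}\\
[(\Gh-\Gamma)(U,\zeta)]_\Omega&\lesssim\Lambda_N^{1/2}\Big(\norm{\kappa H_0}+\Omega^{-1}(1\wedge\eps\Omega)^{1/5}\norm{\kappa H_1}\Big).\label{eq:fine}
\end{align}
\end{lemma}

We will also use a simple duality bound. If a linear functional satisfies $\abs{e(\varphi)}\le\norm{\nabla\varphi}+\Omega\norm\varphi$, then
\begin{equation}\label{eq:dual}
\sum_\ell\frac{e(\phi_\ell)^2}{\mu_\ell+\Omega^2}\le2,\qquad\text{and hence}\qquad[(e(\phi_\ell))_\ell]_\Omega\le2/\Omega .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
\emph{Step 1: the correction is small.} Let $y\in\cV$ and $y_j=\Delta_S^j\cP^S_{2\Omega}y$. Expand $(\mu_\ell-\mu_i)^{-1}$ as a geometric series. For $\mu_\ell>16\Omega^2$ this gives
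\begin{equation}\label{eq:Rseries}
\ip{\cR y}{\phi_\ell}=\sum_{j\ge0}\mu_\ell^{-j-1}\Gh_\ell(\nabla y_j,y_{j+1}),\qquad\text{where }\mu_\ell^{-j-1}\le4(4\Omega)^{-2j}W_\ell^{-2}.
\end{equation}
By Minkowski's inequality and \eqref{eq:crude},
\begin{equation}\label{eq:Rsmall}
(\E'\norm{\cR y}^2)^{1/2}\lesssim\sum_j(4\Omega)^{-2j}\eta\,(2\Omega)^{2j}\norm y\lesssim\eta\norm y .
\end{equation}

\emph{Step 2: the corrected space approximates $\Hbl_\Omega(M)$.} Let $f=\cP^M_\Omega f^*$, $v=\cP^S_{4\Omega}f$ and $A=\norm{\nabla_Mf}_{L_2(M)}$. We claim that
\begin{equation}\label{eq:approx}
\E\big[\one_{\cE_0}\norm{f-v-\cR v}^2\big]\lesssim\Lambda_NA^2 .
\end{equation}
By \eqref{eq:series} and \eqref{eq:Rseries},
\[
(\E'\norm{f-v-\cR v}^2)^{1/2}\le4\sum_j(4\Omega)^{-2j}\big[\big(e_j(\phi_\ell)-\Gh_\ell(\nabla v_j,v_{j+1})\big)_\ell\big]_\Omega .
\]
With $U_j=\Pi_S\nabla_Mf_j$, the sequence in brackets equals
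\begin{align*}
&\big(e_j(\phi_\ell)-\Gamma_\ell(\nabla f_j,f_{j+1})\big)+\Gamma_\ell(\nabla f_j-U_j,0)\\
&\qquad+\Gh_\ell(U_j-\nabla v_j,f_{j+1}-v_{j+1})+(\Gamma_\ell-\Gh_\ell)(U_j,f_{j+1}).
\end{align*}
Each of the first three terms has weak norm $\lesssim\eta^2(2\Omega)^{2j}A$. For the first, use \eqref{eq:lin} and \eqref{eq:dual}. For the second and third, use \eqref{eq:crude} with Lemma~\ref{lem:pilot}(3) and \eqref{eq:close}. By \eqref{eq:fine} and Lemma~\ref{lem:pilot}(3), the fourth has weak norm $\lesssim\Lambda_N^{1/2}\norm{\kappa\bar H_j}_{L_2(M)}$, where
\[
\bar H_j=\abs{\nabla_Mf_j}+\Omega^{-1}\big(\abs{\nabla_M^2f_j}+\abs{f_{j+1}}\big)+\Omega^{-2}\abs{\nabla_Mf_{j+1}} .
\]
This is a deterministic function on $M$. Lemmas~\ref{lem:pilot} and~\ref{lem:weyl} therefore give
\[
\E\norm{\kappa\bar H_j}_{L_2(M)}^2\lesssim\norm{\bar H_j}_{L_2(M)}^2\lesssim\Omega^{4j}A^2.
\]
Summing over $j$ and using \eqref{eq:eta} proves \eqref{eq:approx}.

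\emph{Step 3: least squares.} Let $\mathbf e(x)$ be the vector of values of an $L_2(\rho)$-orthonormal basis of $\cV$. Lemma~\ref{lem:weyl}, applied to $S$, gives
\[
\dim\cV\le\sup_x\abs{\mathbf e(x)}^2=\sup_{0\ne y\in\cV}\frac{\norm y_\infty^2}{\norm y_{L_2(\rho)}^2}\lesssim p .
\]
Let $\cE_1,\cE_2$ be the events that the empirical Gram matrix of $\mathbf e$ on the first, respectively second, labeled batch is $\succeq I/2$. By the matrix Chernoff bound \cite[Theorem 5.1.1]{Tro}, each fails with conditional probability at most $Cpe^{-cn/p}\le\delta/2$. Put $\cE=\cE_0\cap\cE_1\cap\cE_2$.

Suppose we fit the values $g(X_i)+\xi_i$ on one labeled batch, where $g$ does not depend on that batch. Let $g^\perp$ be the component of $g$ orthogonal to $\cV$ in $L_2(\rho)$. On the corresponding event, the squared $L_2(\rho)$ error of the fit is at most
\[
\norm{g^\perp}_{L_2(\rho)}^2+4\Big|\frac1n\sum_i\big(g^\perp(X_i)+\xi_i\big)\mathbf e(X_i)\Big|^2 .
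\]
The summands are independent and centered. So this has expectation $\lesssim\dist(g,\cV)^2+\sigma^2p/n$.

Write $Q=\norm{f^*-f}_{L_2(M)}^2+\sigma^2p/n$. By \eqref{eq:close}, $\norm{f-v}\le\norm{f-v_0}\lesssim\eta A$. Taking $g=f^*$ therefore gives
\[
\E\big[\one_{\cE_0\cap\cE_1}\norm{\tilde v-v}^2\big]\lesssim Q+\eta^2A^2 .
\]
Now take $g=f^*-\cR\tilde v$ on the second batch, and note that
\[
g-v=(f^*-f)+(f-v-\cR v)+\cR(v-\tilde v).
\]
The function $v-\tilde v$ does not depend on $\cX_2,\cX_3,\cX_4$, so \eqref{eq:Rsmall} applies to it. With \eqref{eq:approx} and \eqref{eq:eta},
\[
\E\big[\one_\cE\norm{\hat f-f^*}^2\big]\lesssim Q+\Lambda_NA^2+\eta^2(Q+\eta^2A^2)\lesssim Q+\Lambda_NA^2 .\qedhere
\]
\end{proof}

\subsection{Proofs of the spectral lemmas}

\begin{proof}[Proof of Lemma \ref{lem:weyl}]
Let $t=W^{-2}$ and $T=e^{-t\Delta_M/2}$. The Ricci curvature is at least $-2(m-1)$. Hence the Li--Yau bound \cite{LY} gives
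\[
\sup K^{\mathrm h}_t\lesssim\sup_x\frac1{\vol B(x,\sqrt t)}\lesssim W^m,
\]
and the Bakry--\'Emery inequality \cite[Section 3.2]{BGL} gives $\abs{\nabla Tg}^2\lesssim T\abs{\nabla g}^2$. Any $y\in\Hbl_W(M)$ of norm one equals $Tg$ with $\norm g_{L_2}\lesssim1$ and $\norm{\nabla g}_{L_2}\lesssim W$. Thus $y^2\le T(g^2)\lesssim W^m$ and $\abs{\nabla y}^2\lesssim W^{m+2}$. Taking suprema over $y$ at a fixed point gives the first two claims. The last follows from Bochner's identity $\int\abs{\nabla^2y}^2=\int(\Delta y)^2-\int\operatorname{Ric}(\nabla y,\nabla y)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
Put $\alpha=\norm G_\infty\norm{\nabla f}$. Since $f$ is bandlimited, $\norm{\nabla f_j}+\Omega^{-1}\norm{f_{j+1}}\lesssim\Omega^{2j}\norm{\nabla f}$. So \eqref{eq:lin} gives
\begin{equation}\label{eq:ejbound}
\abs{e_j(\varphi)}\lesssim\alpha\,\Omega^{2j}\big(\norm{\nabla\varphi}+\Omega\norm\varphi\big).
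\end{equation}
By \eqref{eq:ej}, the series \eqref{eq:series} telescopes, and its remainder $\mu_\ell^{-j}\ip{f_j}{\phi_\ell}$ tends to zero.

Write $\cP=\cP^S_{2\Omega}$. From \eqref{eq:series}, \eqref{eq:ejbound} and the first part of \eqref{eq:dual},
\[
\norm{\nabla(f-\cP f)}\lesssim\sum_j(2\Omega)^{-2j}\alpha\,\Omega^{2j}\lesssim\alpha .
\]
Applying this to $f_j$ gives $2\Omega\norm{f_j-\cP f_j}\le\norm{\nabla(f_j-\cP f_j)}\lesssim\alpha\,\Omega^{2j}$.

It remains to bound $d_j=v_j-\cP f_j$. We have $d_0=0$ and
\[
d_{j+1}=\Delta_Sd_j+(\Delta_S\cP f_j-\cP f_{j+1}).
\]
By \eqref{eq:ej} and \eqref{eq:ejbound}, the term in parentheses has norm $\lesssim\alpha\,\Omega^{2j+1}$. Since $\norm{\Delta_Sd_j}\le4\Omega^2\norm{d_j}$, iteration gives $\norm{d_j}\lesssim\alpha(2\Omega)^{2j-1}$. Finally, $\norm{\nabla d_j}\le2\Omega\norm{d_j}$.
\end{proof}

\section{Proof of the pilot approximation (Lemma \ref{lem:pilot})}

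\emph{Step 1: local spacing.} Suppose $\tau(x)>t\ge\eps$. Then some $y\in M$ has $C_*\dist(y,\cX_1)>t+\abs{x-y}$. Choose $j\ge0$ so that $t_j=2^jt$ satisfies $t_j\le t+\abs{x-y}<2t_j$. Fix a cover of $M\cap B(x,2t_j)$ by $O(1)$ balls of radius $t_j/(2C_*)$ centered on $M$. The ball containing $y$ contains no point of $\cX_1$. Therefore
\[
\P(\tau(x)>t)\lesssim\sum_{j\ge0}e^{-cNt_j^m}\lesssim e^{-c(t/\eps)^m}.
\]
This bounds $\E\kappa(x)^2$. Since $\tau$ is $1$-Lipschitz, a union bound over an $\eps$-net of size $O(N)$ bounds $\P(\cE_0^c)$. From now on we work on $\cE_0$, where $\tau$ is uniformly small.

\emph{Step 2: both manifolds are graphs.} Fix $x\in M$, and write $r=\tau(x)$ and $T=T_xM$. By the definition of $\tau$, every point of $M$ within $r$ of $x$ is within $2r/C_*$ of $\cX_1$. So every $v\in T$ with $\abs v\le r/2$ is within $2r/C_*$ of the tangent coordinate of a point of $\cX_1\cap B(x,2r)$.

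Let $e_1,\dots,e_m$ be an orthonormal basis of $T$. Take such sample points for $v=0,re_1/2,\dots,re_m/2$, and let $z_0,\dots,z_m\in S$ be within $\eps^k\le r^2$ of them. The vector $2(z_i-z_0)/r$ is within $8/C_*+O(r)$ of $e_i$ and within $O(r)$ of $T$. By \eqref{eq:fed} it is also within $O(r)$ of $T_{z_0}S$. For large $C_*$ these $m$ vectors are well conditioned, so the angle between $T$ and $T_{z_0}S$ is $O(r)$.

By Assumption~\ref{as:M} for $S$ and the inverse function theorem, $S$ is then a graph $x+v+\tilde\psi(v)$ over $T$ in a neighborhood of $x$ of fixed size. The derivatives of $\tilde\psi$ up to order $k$ are $O(1)$.

\emph{Step 3: the graphs are close.} The difference $\tilde\psi-\psi_x$ is $O(r^k)$ at the coordinates of the points of $\cX_1\cap B(x,2r)$. So is its Taylor polynomial $P$ of degree $k-1$ at $0$. Let $\norm P$ be the supremum of $\abs P$ on $\abs v\le r/2$. Equivalence of norms on scalar polynomials, applied to $\ip Pe$ for unit $e\in\R^D$, gives $\norm{D^jP}\le C_{m,k}r^{-j}\norm P$ on $\abs v\le10r$. Hence
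\[
\norm P\le Cr^k+(2C_{m,k}/C_*)\norm P .
\]
Taking $C_*\ge4C_{m,k}$, we get $\norm P\lesssim r^k$, and so
\[
\norm{D^j(\tilde\psi-\psi_x)(v)}\lesssim r^{k-j}\qquad(\abs v\le10r,\ j=0,1,2).
\]
Let $\Xi(v)$ be the projection onto the graph of $D\psi_x(v)$ minus the projection onto the graph of $D\tilde\psi(v)$. The projection onto the range of an injective map $J$ is $J(J^\top J)^{-1}J^\top$. It follows that $\norm\Xi\lesssim r^{k-1}$ and $\norm{D\Xi}\lesssim r^{k-2}$ in operator norm. For $y=x+v+\psi_x(v)$ with $\abs v\le5r$, we obtain
\begin{equation}\label{eq:angle}
\abs{y-\pi y}\lesssim r^k,\qquad\Pi_M(y)-\Pi_S(\pi y)=\Xi(v)+O(r^k).
\end{equation}

\emph{Step 4: the projection.} The differential of $\pi$ at $y$ is $(I-A_h)^{-1}\Pi_S$, where $A_h$ is the shape operator of $S$ in the direction $h=y-\pi y$. By \eqref{eq:angle}, $\pi|_M$ is a local diffeomorphism that nearly preserves lengths. It is onto because $M$ is compact and $S$ is connected. Two distinct points with the same image would be joined by a chord of length $O(\eta)$ normal to $S$, contradicting \eqref{eq:fed} and \eqref{eq:angle}. So $\pi|_M$ is a diffeomorphism.

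Write $\Phi(z)=z+h(z)$. The tangential and normal parts of $Dh$ are
\begin{equation}\label{eq:Dh}
\Pi_SDh=-A_h=O(r^k),\qquad(I-\Pi_S)Dh=(\Pi_M-\Pi_S)D\Phi=O(r^{k-1}).
\end{equation}
Since $2k-2\ge k$, for unit $\theta$ we get $G(\theta,\theta)=2\ip\theta{Dh\,\theta}+\abs{Dh\,\theta}^2=O(r^k)$. Now $r^k\le\eps^k\kappa$, and $\tau\ge\eps$ is $1$-Lipschitz. This proves (1).

For (3), note that $\ip{\nabla_Sf-U}\theta=\ip{\nabla_Mf}{Dh\,\theta}$. The part of $\nabla_Mf$ normal to $S$ is $O(r^{k-1})\abs{\nabla_Mf}$, so \eqref{eq:Dh} gives the first bound. The second follows by differentiating $\Pi_S\nabla_Mf$ in $\R^D$, because both second fundamental forms are bounded.

\emph{Step 5: chords.} Take $x=\Phi z$ and put $\dot h=(h\circ\gamma)'$. Let $v(\cdot)$ be the tangent coordinate of $\Phi\circ\gamma$, which moves with speed at most $2$. By \eqref{eq:angle} and \eqref{eq:Dh}, $\dot h=\Xi(v)\gamma'+O(r^k)$. As a vector in $\R^D$, $\gamma'$ varies by at most $t$ on $[0,t]$. So $\dot h$ varies by $O(tr^{k-2}+r^k)$. With bars denoting averages over $[0,t]$,
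\[
q(z,z')=2\big\langle\overline{\gamma'},\overline{\dot h}\big\rangle+\big|\overline{\dot h}\big|^2,\qquad\overline{G(\gamma',\gamma')}=2\,\overline{\ip{\gamma'}{\dot h}}+\overline{\abs{\dot h}^2}.
\]
The difference is twice a covariance plus a variance. It is therefore
\[
\lesssim t(tr^{k-2}+r^k)+(tr^{k-2}+r^k)^2\lesssim t^2r^{k-2}+r^{k+1}\le\eps^k\kappa(z)\big[(t/\eps)^2+\eps\big].
\]
This proves (2). \qed

\section{Proof of the weak metric estimate (Lemma \ref{lem:key})}

Throughout this appendix we condition on everything except $\cX_2,\cX_3,\cX_4$. The projected points have density $\tilde\rho=\rho\sqrt{\det(I+G)}$ on $S$. Thus $\tilde\rho\asymp1$ and $\abs{\tilde\rho(z)-\tilde\rho(z')}\lesssim d_S(z,z')+\eta$. We need the following properties of the weights.

\begin{lemma}\label{lem:w}
Uniformly in $z\in S$,
\[
\tilde\rho(z)^2\E'w(z)=1+O(\eps),\qquad\E'w(z)^2\lesssim1,\qquad\int_S\abs{\Cov(w(z),w(z'))}\,dz'\lesssim1/N .
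\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Fix a power of two $W\ge\Omega$. Let $\Gamma^W$ and $\Gh^W$ be the vectors of entries with $W_\ell=W$. For a unit vector $c$ indexed by these $\ell$, put $\varphi=\sum c_\ell\phi_\ell$ and $B=B(U,\zeta,\varphi)$. We have $\norm{\nabla\varphi}\le W$, and $\norm{\nabla^2\varphi}\lesssim W^2$ by Lemma~\ref{lem:weyl}. By Cauchy--Schwarz,
\begin{equation}\label{eq:Bbounds}
\int_S\kappa\abs B\lesssim W\norm{\kappa H_0},\qquad\int_S\kappa\abs{\nabla B}\lesssim W^2\norm{\kappa H_0}+W\norm{\kappa H_1}.
\end{equation}
Since $\ip c{\Gamma^W}=\int_S\ip GB$, it follows that
\begin{equation}\label{eq:GW}
\abs{\Gamma^W}\lesssim W\eps^k\norm{\kappa H_0}.
\end{equation}
For the next two steps let $W\le1/\eps$. Put $s=(\eps W)^{m/(m+4)}$ and $r=\eps s$, so that $\eps W\le s\le1$.

\emph{Step 1: bias.} Give the unit tangent bundle of $S$ the measure that is volume on $S$ and uniform probability on each fiber. By Liouville's theorem, the geodesic flow $\mathrm{fl}_u$ preserves it. On this bundle define
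\[
\tilde G(z,\theta)=G_z(\theta,\theta),\qquad\tilde B(z,\theta)=\ip{\Theta(\theta)}{B(z)}.
\]
The spherical averages of $G(\theta,\theta)$ and $G(\theta,\theta)\,\theta\otimes\theta$ are $\frac{\tr G}m$ and $\frac{(\tr G)I+2G}{m(m+2)}$. So the average of $G(\theta,\theta)\Theta(\theta)$ is $G$, and $\ip c{\Gamma^W}=\int\tilde G\tilde B$.

On the other hand, geodesic polar coordinates in \eqref{eq:Ghat} and Lemma~\ref{lem:w} give
\[
\ip c{\E'\Gh^W}=\int_0^r\frac{mt^{m-1}}{r^m}\int\big(1+O(\eps)\big)\,q(z,\exp_zt\theta)\,\tilde B(z,\theta)\,d(z,\theta)\,dt .
\]
Lemma~\ref{lem:pilot} implies $\abs q\lesssim\eps^k\kappa$. So $\E'\Gh^W$ also satisfies the bound \eqref{eq:GW}. By Lemma~\ref{lem:pilot}(2), we may replace $(1+O(\eps))q$ by $t^{-1}\int_0^t\tilde G\circ\mathrm{fl}_u\,du$ at a cost of $O\big(\eps^k(s^2+\eps)\int\kappa\abs B\big)$.

Along a geodesic $\gamma$ the tensor $\Theta(\gamma')$ is parallel, so the derivative of $\tilde B$ along the flow is $O(\abs{\nabla B})$. For $0\le u\le r$, invariance of the measure and Lemma~\ref{lem:pilot}(1) give
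\[
\Big|\int(\tilde G\circ\mathrm{fl}_u-\tilde G)\tilde B\Big|=\Big|\int\tilde G\,(\tilde B\circ\mathrm{fl}_{-u}-\tilde B)\Big|\lesssim r\eps^k\int_S\kappa\abs{\nabla B}.
\]
Now use \eqref{eq:Bbounds} and $rW\le s^2$, and take the supremum over $c$:
\begin{equation}\label{eq:bias}
\abs{\E'\Gh^W-\Gamma^W}\lesssim W\eps^k\big((s^2+\eps)\norm{\kappa H_0}+\eps s\norm{\kappa H_1}\big).
\end{equation}

\emph{Step 2: variance.} Write $\Gh^W=\frac1{N(N-1)}\sum_{i\ne j}w(Z_i)\Upsilon(Z_i,Z_j)$. By the pointwise bounds of Lemma~\ref{lem:weyl}, the vector-valued kernel satisfies
\[
\abs{\Upsilon(z,z')}\lesssim r^{-m}\one\{d_S(z,z')\le r\}\,\bar\Upsilon(z),\qquad\bar\Upsilon=\eps^kW^{m/2+1}\kappa H_0 .
\]
Condition on $w$. The second moment of $w(Z_1)\Upsilon(Z_1,Z_2)$ is $\lesssim r^{-m}\norm{w\bar\Upsilon}^2$. By Cauchy--Schwarz on balls of radius $r$, its conditional expectations given $Z_1$ and given $Z_2$ have second moments $\lesssim\norm{w\bar\Upsilon}^2$. Terms with disjoint index pairs are independent. So the conditional variance of $\Gh^W$, summed over coordinates, is
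\[
\lesssim(N^{-1}+N^{-2}r^{-m})\norm{w\bar\Upsilon}^2\lesssim N^{-1}s^{-m}\norm{w\bar\Upsilon}^2 .
\]
The conditional mean is the integral of $w$ against a fixed vector function of size $O(\bar\Upsilon)$. By Lemma~\ref{lem:w} and Schur's test, its variance is $\lesssim N^{-1}\norm{\bar\Upsilon}^2$. Since $\E'w^2\lesssim1$ and $N^{-1}W^m=s^{m+4}$,
\begin{equation}\label{eq:var}
\big(\E'\abs{\Gh^W-\E'\Gh^W}^2\big)^{1/2}\lesssim W\eps^ks^2\norm{\kappa H_0}.
\end{equation}

\emph{Step 3: summing the bands.} For every $W$, both $\Gamma^W$ and $\Gh^W$ have root mean square $\lesssim W\eta\norm{H_0}$. Squaring, multiplying by $W^{-4}$ and summing over powers of two $W\ge\Omega$ gives \eqref{eq:crude}.

For \eqref{eq:fine}, use \eqref{eq:bias} and \eqref{eq:var} when $W\le1/\eps$, and \eqref{eq:GW} when $W>1/\eps$. The coefficient of $\norm{\kappa H_0}^2$ is at most a constant times
\[
\eps^{2k}\sum_{W\le1/\eps}\frac{s^4+\eps^2}{W^2}+\eps^{2k}\sum_{W>1/\eps}\frac1{W^2}\lesssim\eps^{2k+2}\Big(1+\sum_{W\le1/\eps}(\eps W)^{\frac{2(m-4)}{m+4}}\Big)\lesssim\Lambda_N .
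\]
The coefficient of $\norm{\kappa H_1}^2$ is at most a constant times $\eps^{2k+2}\sum_{\Omega\le W\le1/\eps}s^2/W^2$. This sum is empty if $\eps\Omega>1$. Otherwise its terms decrease geometrically, and it is $\lesssim\Omega^{-2}(\eps\Omega)^{2m/(m+4)}\le\Omega^{-2}(\eps\Omega)^{2/5}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:w}]
Let $R=d_S(z,\pi\cX_2)$, so that $\P(R>t)\le e^{-cNt^m}$. This gives $\E'w_2(z)^2\lesssim1$. The $\tilde\rho$-mass of the ball $B_S(z,R)$ is the minimum of $N$ independent uniform variables, so its mean is $1/(N+1)$. This mass also equals $\tilde\rho(z)V_mR^m+O(R^m(R+\eta))$. Hence $\tilde\rho(z)\E'w_2(z)=1+O(\eps)$.

Let $R'=d_S(z',\pi\cX_2)$ and $d=d_S(z,z')$. Hoeffding's covariance identity gives
\[
\abs{\Cov(w_2(z),w_2(z'))}\lesssim N^2\iint\big|\P(R>t,R'>u)-\P(R>t)\P(R'>u)\big|\,d(t^m)\,d(u^m).
\]
If $t+u<d$, the balls $B_S(z,t)$ and $B_S(z',u)$ are disjoint, with masses $x\asymp t^m$ and $y\asymp u^m$. The integrand is then
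\[
(1-x)^N(1-y)^N-(1-x-y)^N\le Nxy\,e^{-(N-1)(x+y)},
\]
so this region contributes $O(1/N)$. Elsewhere $t\vee u\ge d/2$ and the integrand is at most $e^{-cN(t\vee u)^m}$. That region contributes $O(e^{-c'Nd^m})$. Both contributions integrate over $z'$ to $O(1/N)$.

Finally, $w_3$ is an independent copy of $w_2$. So the first two claims follow by squaring. If $\varsigma=\Cov(w_2(z),w_2(z'))$, then $\Cov(w(z),w(z'))=\varsigma^2+2\varsigma\,\E'w_2(z)\,\E'w_2(z')=O(\abs\varsigma)$.
\end{proof}

\section{Proof of the kernel estimate (Theorem \ref{thm:ker})}
\label{app:ker}

We work on $\cE_0$, and constants may depend on $F$. We identify kernels with integral operators on $L_2(S)$, so the $L_2$ norm of a kernel is the Hilbert--Schmidt norm $\norm\cdot_{\mathrm{HS}}$. Let $K=K_F$, and let $K^0$ be the corresponding kernel of $S$.

\emph{Step 1: linearization.} View $\Delta_S$, $a$ and $b$ as operators $H^1(S)\to H^{-1}(S)$. Then $a$ and $b$ have norm $O(\eta)$. For nonreal $z$, put $V_z=a-zb$, $R^0_z=(\Delta_S-z)^{-1}$ and
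\[
R_z=(\Delta_S-z+V_z)^{-1}=\sum_\ell(\lambda_\ell-z)^{-1}u_\ell\ip{u_\ell}\cdot .
\]
The expansion holds because $(\Delta_S+a)u_\ell=\lambda_\ell(I+b)u_\ell$ and the $u_\ell$ are orthonormal for the form $I+b$. Both resolvents map $H^{-1}$ to $H^1$ with norm $\lesssim(1+\abs z)/\abs{\operatorname{Im}z}$, and
\begin{equation}\label{eq:res}
R_z-R^0_z=-R^0_zV_zR_z=-R^0_zV_zR^0_z+R^0_zV_zR_zV_zR^0_z .
\end{equation}
Let $\tilde F(x+\mathrm iy)=\chi(y)\sum_{j\le3}F^{(j)}(x)(\mathrm iy)^j/j!$, where $\chi$ is a smooth cutoff supported in $[-1,1]$ and equal to $1$ near $0$. Then $\abs{\bar\partial\tilde F}\lesssim\abs y^3(1+\abs x)^{-7}$. The Helffer--Sj\"ostrand formula \cite[Section 2.2]{Dav} states that
\[
F(\lambda)=\frac1\pi\int\bar\partial\tilde F(z)\,(\lambda-z)^{-1}\,dx\,dy .
\]
Integrating \eqref{eq:res} in the same way gives $K=K^0+K^1+K^2$, where $\norm{K^2}_{\mathrm{op}}\lesssim\eta^2$. In the basis $(\phi_\ell)$, the entries of $K^1$ are
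\[
K^1_{i\ell}=F[\mu_i,\mu_\ell]\,a(\phi_i,\phi_\ell)-F_1[\mu_i,\mu_\ell]\,b(\phi_i,\phi_\ell).
\]
To see this, note that the divided differences of $1/(\lambda-z)$ and $\lambda/(\lambda-z)$ are $-1$ and $-z$, respectively, divided by $(\mu_i-z)(\mu_\ell-z)$.

For $i\le\ell$ and every $j$,
\begin{equation}\label{eq:dd}
\abs{F[\mu_i,\mu_\ell]}+\abs{F_1[\mu_i,\mu_\ell]}\le C_jW_i^{-j}W_\ell^{-2}.
\end{equation}
This follows from the mean value theorem if $\mu_\ell\le2\mu_i+1$, and directly from the definition otherwise.

\emph{Step 2: the remainder.} By \eqref{eq:dd} and \eqref{eq:dual}, the vector $(K^1_{i\ell})_{\ell\ge i}$ has norm decaying faster than any power of $W_i$. Keep only the entries of $K^1$ with $W_i\wedge W_\ell\le\eps^{-1/m}$. Likewise, keep only the modes of $K$ and $K^0$ with frequency at most $\eps^{-1/m}$. By Lemma~\ref{lem:weyl}, each truncated operator has rank $O(1/\eps)$, and each discarded part has Hilbert--Schmidt norm $O(\eps^{k+1})$. So all but the largest $O(1/\eps)$ singular values of $K^2$ have squares summing to $O(\eps^{2k+2})$. By \eqref{eq:eta},
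\[
\norm{K^2}_{\mathrm{HS}}^2\lesssim\eps^{-1}\eta^4+\eps^{2k+2}\lesssim\Lambda_N .
\]

\emph{Step 3: the linear term.} Apply \eqref{eq:fine} with $\Omega=1$ to $(U,\zeta)=(\nabla\phi_i,0)$ and to $(0,\phi_i)$. In both cases Lemma~\ref{lem:weyl} gives
\[
\norm{\kappa H_0}\lesssim W_i^{m/2+1}\norm\kappa,\qquad\eps^{1/5}\norm{\kappa H_1}\le\norm{H_1}\lesssim W_i^2 .
\]
By \eqref{eq:lin} and \eqref{eq:dual}, the sequences $a(\phi_i,\phi_\ell)+\Gamma_\ell(\nabla\phi_i,0)$ and $b(\phi_i,\phi_\ell)-\Gamma_\ell(0,\phi_i)$ have weak norm $[\cdot]_1\lesssim\eta^2W_i$. With \eqref{eq:dd}, we get
\[
\E'\sum_{\ell\ge i}\big(\hat c_{i\ell}-K^0_{i\ell}-K^1_{i\ell}\big)^2\le C_j\Lambda_NW_i^{m+4-2j}\big(1+\norm\kappa^2\big).
\]
For large $j$ this is summable over $i$, by Lemma~\ref{lem:weyl}. All the matrices are symmetric, and $\E[\one_{\cE_0}\norm\kappa^2]\lesssim1$. Together with Step 2, this proves the theorem. \qed

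\section{Proof of the lower bounds (Theorem \ref{thm:low} and Corollary \ref{cor:rates})}

Here $N$ and $n$ have their original meaning. Let $\mathbf T=(\R/2\pi\mathbf Z)^m$ and $\mathcal N=\{e_1\}\cup\{e_1\pm e_i:2\le i\le m\}$. For a constant $R\ge4$, the map
\[
\Psi_0(x)=R\,(e^{\mathrm i\nu\cdot x})_{\nu\in\mathcal N}\in\mathbf C^{2m-1}\subset\R^D
\]
is an embedding. Its metric is the flat metric $g_0=R^2\big((2m-1)dx_1^2+2\sum_{i\ge2}dx_i^2\big)$. The reach is bounded below on a small $C^2$ neighborhood of a fixed embedding \cite[Theorem 4.19]{Fed}. So we can fix $R=R(m)$ such that, for $L$ large, every smooth map in a small $C^k$ neighborhood of $\Psi_0$ is an embedding with image in $\mathfrak M$. The uniform densities on these images satisfy Assumption~\ref{as:X}.

Let $J=2\lceil10N^{1/m}\rceil$. Divide $[0,2\pi)^m$ into $J^m$ equal cubes, called cells, with centers $x_c$. The core of cell $c$ is $Q_c=x_c+[-1/J,1/J]^m$. Put $\alpha=c_0J^{-k-1}$ for a small constant $c_0$, and $\vartheta=\arctan\alpha$. Then $\vartheta\asymp N^{-(k+1)/m}$.

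\begin{lemma}\label{lem:bend}
There are embeddings $\Psi_\omega$ of $\mathbf T$, indexed by sign vectors $\omega=(\omega_c)$, with images $M_\omega\in\mathfrak M$ and the following properties.
\begin{enumerate}
\item On cell $c$, the map $\Psi_\omega$ depends only on $\omega_c$.
\item All the $\Psi_\omega$ induce the same metric $g$, and $\norm{g-g_0}_\infty\lesssim J^{-2}$.
\item For $x\in Q_c$, we have $\Psi_\omega(x-\omega_c\vartheta e_1)=\sqrt{1+\alpha^2}\,\Psi_0(x)$.
\end{enumerate}
\end{lemma}

So changing one sign is an exact isometry. It leaves a patch of the cell in place as a set, but slides the manifold along that patch.

\begin{proof}
Let $\chi$ be smooth, supported in $(-\pi,\pi)^m$, and equal to $1$ on $[-2,2]^m$. Put $v=\alpha\sum_c\omega_c\chi(J(x-x_c))$ and
\[
b_{e_1}=-(2m-1)\,\partial_1v,\qquad b_{e_1\pm e_i}=\mp\frac{2m-1}4\,\partial_iv,\qquad\zeta_\nu=b_\nu+\mathrm iv .
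\]
Define $\Psi_\omega=R\big((1+\zeta_\nu)e^{\mathrm i\nu\cdot x}\big)_{\nu\in\mathcal N}$. Then (1) holds. Also $\norm{\Psi_\omega-\Psi_0}_{C^k}\lesssim\alpha J^{k+1}=c_0$, so $M_\omega\in\mathfrak M$ for small $c_0$.

Identify $\nu$ with the one-form $\nu\cdot dx$. The induced metric is
\[
R^2\sum_\nu\abs{\mathrm i\nu+d\zeta_\nu+\mathrm i\zeta_\nu\nu}^2=g_0+2R^2\sum_\nu\big(\nu\,dv+b_\nu\nu^2\big)+R^2\sum_\nu\abs{d\zeta_\nu+\mathrm i\zeta_\nu\nu}^2 .
\]
We have $\sum_\nu\nu=(2m-1)dx_1$ and $\sum_\nu b_\nu\nu^2=-(2m-1)\,dx_1\,dv$. So the middle sum vanishes. The last sum is unchanged when all the $\zeta_\nu$ change sign on a cell, and it is $O(\alpha^2J^4)=O(J^{-2})$. This proves (2).

On $x_c+[-2/J,2/J]^m$ we have $\Psi_\omega=(1+\mathrm i\omega_c\alpha)\Psi_0=\sqrt{1+\alpha^2}\,e^{\mathrm i\omega_c\vartheta}\Psi_0$. Every $\nu$ has first coordinate $1$, so $\Psi_0(x-\omega_c\vartheta e_1)=e^{-\mathrm i\omega_c\vartheta}\Psi_0(x)$. Since $\vartheta\le1/J$, this proves (3).
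\end{proof}

For a set $\mathcal I$ of cells and a smooth function $f$ on $\mathbf T$, define
\[
d_c(f)^2=\int_{Q_c}\abs{f(x+\vartheta e_1)-f(x-\vartheta e_1)}^2dx,\qquad d_{\mathcal I}(f)^2=\sum_{c\in\mathcal I}d_c(f)^2 .
\]
Then $d_{\mathcal I}$ is a seminorm, and
\begin{equation}\label{eq:dI}
d_{\mathcal I}(f)\le2\vartheta\norm{\partial_1f}_{L_2(dx)}.
\end{equation}

\begin{lemma}\label{lem:assouad}
Let $f_\omega=f\circ\Psi_\omega^{-1}$, and sample uniformly from $M_\omega$. Let $\hat f$ be any estimator, which may also use $f$, $g$ and the signs of the cells outside $\mathcal I$. Then for some $\omega$, with probability at least $1/3$,
\[
\norm{\hat f-f_\omega}_{L_2(M_\omega)}^2\gtrsim d_{\mathcal I}(f)^2.
\]
\end{lemma}

\begin{proof}
We follow Assouad's method. Draw $\omega$ uniformly. By Lemma~\ref{lem:bend}(2), we can generate the data as $X_i=\Psi_\omega(x_i)$ and $Y_i=f(x_i)+\xi_i$, where the $x_i$ are drawn from the normalized volume of $g$, independently of $\omega$. A cell has probability at most $2J^{-m}\le1/(10N)$, so it contains no $x_i$ with probability at least $9/10$. The data do not depend on the sign of an empty cell.

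By Lemma~\ref{lem:bend}(3), the disjoint patches $\sqrt{1+\alpha^2}\,\Psi_0(Q_c)$ lie in every $M_\omega$. In the coordinate $x\in Q_c$, the target on patch $c$ is $f(x-\omega_c\vartheta e_1)$. Let $\hat\omega_c$ be the sign whose target is closer to $\hat f$ in $L_2(Q_c)$. By the triangle inequality,
\[
\norm{\hat f-f_\omega}^2_{L_2(M_\omega)}\gtrsim\sum_{c\in\mathcal I}d_c(f)^2\,\one\{\hat\omega_c\ne\omega_c\}.
\]
Each indicator has mean at least $0.45$. The sum is at most $d_{\mathcal I}(f)^2$, so it is at least $0.1\,d_{\mathcal I}(f)^2$ with probability at least $0.35$. The same then holds for some fixed $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
\emph{Part 1.} Let $\mathcal I$ contain all cells. Put $j=\lfloor\Omega\rfloor$ and $f_0(x)=\cos(jx_1)$. This function is $(\Omega/2)$-bandlimited for $g_0$. Since $0<2j<J$, the function $\cos(2jx_1)$ integrates to zero over the union of the cores, which has measure $2^m$. Hence
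\[
d_{\mathcal I}(f_0)^2=2^{m+1}\sin^2(j\vartheta)\asymp\Omega^2\vartheta^2 .
\]
Let $f$ be the projection of $f_0$ onto $\Hbl_\Omega(\mathbf T,g)$, so $\norm f_{L_2}\lesssim1$. Apply \eqref{eq:close} with $S=(\mathbf T,g)$, $M=(\mathbf T,g_0)$ and bandlimit $\Omega/2$. It gives $\norm{\nabla(f-f_0)}_{L_2}\lesssim J^{-2}\Omega$. By \eqref{eq:dI}, $d_{\mathcal I}(f)\gtrsim\Omega\vartheta$ for large $N$. Each $f_\omega$ is exactly $\Omega$-bandlimited, because $\Psi_\omega$ is an isometry. Now apply Lemma~\ref{lem:assouad} to $f/C$.

\emph{Part 2.} The half $\mathbf T'=\{0\le x_1<\pi\}$ is a union of cells. Let $\mathcal I$ consist of the other cells, and put $f=e^{-t\Delta_g/2}\one_{\mathbf T'}$. Given $\widehat K$, define
\[
\hat f(x)=\int_{\mathbf T'}\widehat K(x,\Psi_\omega(y))\,d\!\vol_g(y).
\]
This uses only the data and the signs outside $\mathcal I$. By Cauchy--Schwarz,
\[
\norm{\hat f-f_\omega}_{L_2(M_\omega)}\lesssim\norm{\widehat K-K_t^{\mathrm h}}_{L_2(M_\omega\times M_\omega)}.
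\]
Let $f_0=e^{-t\Delta_{g_0}/2}\one_{\mathbf T'}$. It is a nonconstant analytic function of $x_1$ and does not depend on $N$. So, as $N\to\infty$,
\[
\vartheta^{-2}d_{\mathcal I}(f_0)^2\to4\pi^{-m}\int_{\mathbf T\setminus\mathbf T'}\abs{\partial_1f_0}^2\,dx>0 .
\]
Integrating the first identity in \eqref{eq:res}, for the metrics $g_0$ and $g$, shows that $\norm{f-f_0}_{H^1}\le C_t\norm{g-g_0}_\infty\to0$. By \eqref{eq:dI}, $d_{\mathcal I}(f)\ge c_t\vartheta$ for large $N$. Lemma~\ref{lem:assouad} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
For the upper bounds, use Theorem~\ref{thm:reg} with $\delta=1/16$ and Markov's inequality. On the bandlimited ball, $\norm{\nabla f^*}_{L_2}\le\Omega$. For the heat kernel ball take $\Omega^2=2t^{-1}\log n$, and for the Sobolev ball take $\Omega=n^{1/(2\beta+m)}$. The squared approximation errors are at most $1/n$ and $\Omega^{-2\beta}$, and $\norm{\nabla f^*}_{L_2}$ is bounded in both cases. When $m\le4$, the term $\Lambda_N\lesssim1/n$ is absorbed.

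For the lower bounds, the geometric terms come from Theorem~\ref{thm:low}. Its condition $\Omega\le N^{1/m}$ holds because $p\le n\le N$. The heat kernel and Sobolev balls contain a fixed multiple of the unit ball of $\Hbl_1$.

The other terms already arise on the known flat torus $\Psi_0(\mathbf T)$, where $\dim\Hbl_\Omega\gtrsim\Omega^m$. There the standard packing argument \cite[Theorem 2.5 and Lemma 2.9]{Tsy} gives the lower bound $c\min(r^2,\sigma^2\Omega^m/n)$ on the ball of radius $r$ in $\Hbl_\Omega$. Take $r=1$ for the bandlimited ball. Take $\Omega^2=t^{-1}\log n$ and $r^2=n^{-1/2}$ for the heat kernel ball. Take $\Omega=n^{1/(2\beta+m)}$ and $r^2=(1+\Omega^2)^{-\beta}$ for the Sobolev ball.
\end{proof}

\end{document}
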